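# The Price of Spatial Localization in Score-Based Change-Point Detection for Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xie and Zhu detect changes in a spatio-temporal point process by scoring each event through its *local gap*, the time since the previous event within distance $\delta$. We ask how much detection speed this localization gives up when the score is chosen optimally. For a change in Poisson rate, we measure the loss against the likelihood CUSUM in nats per event. The loss is convex in the rate ratio, and it is positive for every change unless $\delta$ is at least the diameter of the region. For rate increases it never exceeds one nat. For strong increases in large cubes it converges to $\log(1/(z_c|B|))$, where $B$ is the neighborhood and $z_c$ is Shearer's threshold in the continuum Lovász local lemma. This limit equals $1-\log2$ on the line and is at least that in every dimension. For strong decreases, the best efficiency converges to a fractional packing constant, which is $(\log2)^2$ for square neighborhoods in a square. We also find the efficiency of the localized Hyvärinen score for weak changes and strong increases, and give a scan over all measurable regions whose run length is exponential in the threshold.

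## I. Introduction

A sequential change detector is judged by how quickly it reacts at a given false-alarm level. For independent observations, Page's CUSUM [2] has delay asymptotic to the logarithm of the average run length (ARL) divided by the Kullback–Leibler divergence. No rule has a smaller worst-case delay to first order [3].

For events in space and time, the likelihood involves an integral over the whole monitored region. Zhou, Xie and Zhu [1] avoid it by localizing. They give each event a density based on the waiting time since the last nearby event, and accumulate the corresponding Hyvärinen scores. For a Poisson process this appears to cost nothing. A stationary local gap is exactly exponential, and it carries the same Kullback–Leibler information as an ordinary inter-arrival time.

We ask whether it does cost nothing: *can any score of the local gap match the likelihood CUSUM, and if not, what is lost?* There are two obstacles. (i) Neighborhoods overlap, so the gaps are dependent, and their marginal law does not determine the false-alarm rate. (ii) A converse must cover an infinite-dimensional family of scores.

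Both are handled by a change of variables. Regard each event as a brick placed at its location, with height equal to its gap. The event history is then a heap of bricks. The likelihood ratio depends on the height of the heap, whereas a sum of gap scores is unchanged when the same bricks are stacked in another order. False alarms are therefore governed by how many stackings there are and how low they can be.

This leads to three contributions. (i) We show that localization loses information, and determine the loss of the best score for strong increases and strong decreases (Theorem 1 and Corollary 1). (ii) We compute the limiting efficiency of the score used in [1] (Theorem 2). (iii) We construct a scan over all measurable regions with an exponential ARL under any pre-change conditional intensity (Theorem 3).

Section II discusses earlier work and Section III sets up the problem. Section IV develops the heap representation, Section V states the results, and Section VI evaluates the constants.

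## II. Related Works

The paper draws on three bodies of work.

*a) Mismatched and score-based CUSUM.* Hyvärinen-score CUSUM was developed in [5], and [6] compares its efficiency with the likelihood CUSUM in a Gaussian model. Cooper and Meyn [4] describe a general additive CUSUM through its drift and cumulant generating function, and optimize the increment by a convex program. Our Lemma 3 is an ARL version of their principle. The new work lies in evaluating that program for local gaps. The false-alarm bound available for this setting [1, Lemma 2] is divided by $\mathbb E\,2^{N(T)}$, where $N(T)$ counts all events up to the horizon, so it does not determine an efficiency.

*b) Spacings and composite likelihoods.* A product of local densities is a composite likelihood, whose efficiency is usually studied through variances [7]. Bahadur efficiencies of tests based on one-dimensional spacings were found in [8]. Up to time reversal, local gaps are the temporal edge lengths of the Poisson trees of [9]. Moderate deviations for related geometric sums appear in [10]. We know of no earlier evaluation of the optimal detection rate for gaps in overlapping spatial neighborhoods.

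*c) Heaps and the local lemma.* The generating function of heaps is due to Cartier and Foata [11] and Viennot [12]. Our change of variables applies Stanley's transfer map [13] to each acyclic orientation. Shearer [14] found the optimal condition in the Lovász local lemma, and Scott and Sokal [15] related it to zeros of the hard-core partition function. Hofer-Temmel [16], [17] treated the continuum. Lemma 2 collects known facts from this literature, including a bound of Kotecký–Preiss type [18].

## III. Problem Setup and Preliminaries

### A. Local Gaps

Fix a norm on $\mathbb R^d$, and let $B$ be its closed ball of radius $\delta$. The region $\Omega$ is either a compact convex set with nonempty interior, or a flat torus $\mathbb R^d/R\mathbb Z^d$ in which $2B$ embeds.

Points within distance $\delta$ are *neighbors*, written $s\sim s'$. Put
$$B(s)=\{s'\in\Omega:s'\sim s\},\qquad b(s)=|B(s)|,\qquad \beta=\frac{|\Omega|}{\min b},\qquad \langle f\rangle=\frac1{|\Omega|}\int_\Omega f .$$
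A set is *independent* if no two of its points are neighbors. Let $\alpha<\infty$ be the largest size of such a set. Several sets are *separated* if no point of one is a neighbor of a point of another.

Events $x_i=(t_i,s_i)$, with $0<t_1<t_2<\cdots$, form a Poisson process on $(0,\infty)\times\Omega$. Its intensity is $\mu_0$ under $\mathbb P_\infty$ (no change) and $\mu_1$ under $\mathbb P_0$ (change at time zero). We choose the unit of time so that $\mu_1=1$ and $\mu_0=r$. Thus $r<1$ is a rate increase. Except in the scan (8) below, the detector is told $\Omega$.

The *local gap* of event $i$ is
$$u_i=t_i-\max\bigl(\{0\}\cup\{t_j:t_j<t_i,\ s_j\sim s_i\}\bigr).\tag{1}$$

### B. Gap-Based CUSUM Procedures

A *score* is a measurable function $g:\Omega\times[0,\infty)\to\mathbb R$ such that, for some constant $C$,
$$|g(s,0)|\le C,\qquad |g(s,u)-g(s,u')|\le C(1+|u-u'|).\tag{2}$$
Every bounded measurable function qualifies. For a threshold $\gamma$, define
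$$S_n=\sum_{i\le n}g(s_i,u_i),\qquad W_n=\max_{0\le k\le n}(S_n-S_k),\qquad N_\gamma=\inf\{n:W_n\ge\gamma\}.$$
The alarm time is $\nu=t_{N_\gamma}$. We write $\mathrm{ARL}=\mathbb E_\infty\nu$ and $\mathrm{EDD}=\mathbb E_0\nu$. The post-change drift is $m(g)=\langle m_s(g)\rangle$, where
$$m_s(g)=\int_0^\infty g(s,u)\,b(s)e^{-b(s)u}\,du .$$

**Example 1 (Local log-likelihood ratio).** The localized densities of [1] give
$$g_{\rm loc}(s,u)=-\log r-(1-r)b(s)u .$$

**Example 2 (Localized Hyvärinen score).** On the torus, $b=|B|$ is constant. With the weight used in [1, Corollary 1], the score difference is
$$\Delta(u)=(1-r)\,b\,\bigl[2-(1+r)bu\bigr].$$

### C. The Likelihood Benchmark

For a score with $m(g)>0$, define its information per event by
$$J(g)=\limsup_{\gamma\to\infty}\frac{\log\mathrm{ARL}}{|\Omega|\,\mathrm{EDD}} .$$
Let $J^*(r)$ be the supremum over these scores. For the likelihood CUSUM, the same ratio tends to
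$$I(r)=r-1-\log r .$$
The *price of localization* is $\ell(r)=I(r)-J^*(r)$. Since $m(g_{\rm loc})=I(r)$, this loss cannot be seen from the drift alone.

## IV. Methodology

### A. Gap Coordinates

For $\mathbf s\in\Omega^n$, let $\mathcal A(\mathbf s)$ be the set of acyclic orientations of the neighbor graph on $\{1,\dots,n\}$, and put $a(\mathbf s)=|\mathcal A(\mathbf s)|$. For $O\in\mathcal A(\mathbf s)$, the *height* $h(O,\mathbf u)$ is the largest sum of the $u_i$ along a directed path.

**Lemma 1 (Heap representation).** *Fix $\mathbf s$. For $\mathbf t\in(0,\infty)^n$, orient each edge from the earlier event to the later one, and define $\mathbf u$ by (1). Up to a null set, this is a measure-preserving bijection from $(0,\infty)^n$ to $\mathcal A(\mathbf s)\times(0,\infty)^n$, and $\max_it_i=h(O,\mathbf u)$. Consequently,*
$$\mathbb E_\infty e^{S_n}=\frac{r^n}{n!}\int_{\Omega^n}\int_{(0,\infty)^n}e^{\sum_ig(s_i,u_i)}\sum_{O\in\mathcal A(\mathbf s)}e^{-r|\Omega|h(O,\mathbf u)}\,d\mathbf u\,d\mathbf s.\tag{3}$$

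For small $r$, the inner sum essentially counts stackings. For large $r$, it favors the lowest ones. Each regime has its own geometric constant.

### B. Two Geometric Constants

An *activity* is a measurable function $z:\Omega\to(0,\infty)$ with $\log z$ bounded. For $U\subseteq\Omega$ of positive volume, put
$$H_n^U(z)=\frac1{n!}\int_{U^n}a(\mathbf s)\prod_iz(s_i)\,d\mathbf s,\qquad Z_U(z)=\sum_{n\ge0}\frac1{n!}\int_{U^n}\mathbf 1\{\mathbf s\text{ independent}\}\prod_iz(s_i)\,d\mathbf s .$$
The second expression is the hard-core partition function.

**Lemma 2 (Counting heaps).**

1. *The limit $p_U(z)=\lim_n n^{-1}\log H_n^U(z)$ exists, and $e^{-p_U(z)}$ is the smallest positive root of $\lambda\mapsto Z_U(-\lambda z)$.*
2. *If $y$ is an activity and $z(s)\le y(s)\exp(-\int_{B(s)}y)$ for all $s$, then $\sum_{n\ge0}H_n^\Omega(z)\le\exp(\int_\Omega y)$.*

Call $z$ *admissible* if $p_\Omega(z)\le0$. This is the closed form of Shearer's condition. The first constant is
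$$L=\inf\Bigl\{\Bigl\langle\log\frac1{zb}\Bigr\rangle:\ z\text{ admissible}\Bigr\}.\tag{4}$$
Let $z_R$ be the largest constant activity admissible on $[0,R]^d$. It decreases as $R\to\infty$, and its limit $z_c$ is Shearer's threshold.

Call a measurable function $c:\Omega\to[0,1]$ *feasible* if its sum over every independent set is at most one. The second constant is a weighted fractional clique number,
$$\kappa=\sup\Bigl\{\int_\Omega\frac{c(s)}{b(s)}\,ds:\ c\text{ feasible}\Bigr\}.\tag{5}$$

### C. Proposed Scores and Region Scan

For an admissible $z$ and a feasible $c$, define
$$g_z(s,u)=g_{\rm loc}(s,u)-(1-r)\log\frac1{z(s)b(s)}\qquad(r<1),\tag{6}$$
$$g_c(s,u)=-\log r+(r-1)|\Omega|\,c(s)\,u\qquad(r>1).\tag{7}$$
The first subtracts a fixed charge from each local log-likelihood ratio. The second weights the gaps so that no instant of time is counted more than once.

Now suppose that the change region is an unknown subset of a convex body $\mathcal S$, and that the pre-change conditional intensity is $\lambda_0$. Let $u_i^{\tau,U}$ be the gap computed only from events in $(\tau,\infty)\times U$, with $\tau$ replacing $0$ in (1). We propose
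$$W_t^{\rm scan}=\sup_{0\le\tau\le t}\ \sup_{U\subseteq\mathcal S}\ \sum_{x_i\in(\tau,t]\times U}\Bigl[\log\frac{\mu_1}{\lambda_0(x_i)}-\mu_1|B|\,u_i^{\tau,U}-1\Bigr].\tag{8}$$

**Remark 1.** Recomputing the gaps inside the candidate region matters. If scores are fixed first, the supremum over $U$ collects every positive score [1, Lemma 1]. The statistic then grows linearly even without a change.

## V. Theoretical Results

We first reduce the detection problem to exponential moments. Proofs are given in the Appendix. Put
$$\Lambda(g)=\limsup_{n\to\infty}\frac1n\log\mathbb E_\infty e^{S_n}.$$

**Lemma 3 (Delay and false alarms).** *If $m(g)>0$, then $\mathrm{EDD}\sim\gamma/(|\Omega|m(g))$. Moreover,*
$$J^*(r)=\sup\{m(g):\Lambda(g)\le0\}.$$
*The value of $J^*$ is unchanged if $\liminf$ replaces $\limsup$ in the definition of $J$.*

The main result describes this supremum.

**Theorem 1 (Price of localization).**

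1. *The function $\ell$ is nonnegative and convex, and $\ell(1)=0$.*
2. *If $\operatorname{diam}\Omega\le\delta$, then $\ell\equiv0$. Otherwise there is $c_0>0$ such that*
$$\ell(r)\ge c_0\min\{(r-1)^2,|r-1|\}\qquad\text{for all }r>0 .$$
3. *We have $0\le L\le1$, and for $r<1$,*
$$L-(\beta-1)r\le\ell(r)\le(1-r)L .$$
*In particular, $\ell(r)\to L$ as $r\to0$.*
4. *For $r>1$, $\ell(r)\le(1-\kappa)(r-1)$. Moreover, $J^*(r)/I(r)\to\kappa$ as $r\to\infty$.*

The upper bounds are approached by the scores (6) and (7), after subtracting an arbitrarily small constant and modifying them at very long gaps.

Part 2 also shows that $\Lambda(g_{\rm loc})>0$ when $r\ne1$ and $\operatorname{diam}\Omega>\delta$. The product of localized likelihood ratios is therefore not a supermartingale. On the torus, this product is the process of [1, Lemma 5] with $\zeta=1/((1+r)b)$, so the martingale property stated there fails for overlapping neighborhoods.

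Both constants can be identified in standard geometries.

**Corollary 1.** *Keep $\delta$ fixed.*

1. *Let $\Omega=[0,R]^d$. As $r\to0$ and $R\to\infty$, at any relative speed,*
$$\ell(r)\longrightarrow L_\infty:=\log\frac1{z_c|B|}\in[\,1-\log2,\ 1\,].$$
*For $d=1$, $L_\infty=1-\log2$.*
2. *For the maximum norm and $\Omega=[0,R]^d$ with $R\ge2\delta$, we have $\kappa=(\log2)^d$.*
3. *On the torus, $\kappa=|\Omega|/(\alpha|B|)$. As $R\to\infty$, this tends to $1/(2^d\varphi)$, where $\varphi$ is the optimal density of a packing by translates of $B$.*

Localization thus treats the two directions of change differently. A strong increase loses a bounded amount of information per event, while a strong decrease loses a fixed fraction of it.

We next consider the particular score of Example 2.

**Theorem 2 (Efficiency of the localized Hyvärinen score).** *Let $\Omega$ be a torus.*

1. *As $r\to0$, $J(\Delta)/I(r)\to1/2$.*
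2. *As $r\to1$, $J(\Delta)/I(r)\to1/\sigma^2$, where*
$$\sigma^2=1+\frac2{|B|}\int_{\mathbb R^d\setminus B}\frac{|B\cap(B+x)|}{|B\cup(B+x)|}\,dx .\tag{9}$$

The factor $1/2$ comes from the form of the Hyvärinen score, and (6) removes it. The factor $1/\sigma^2$ comes from pairs of events that are not neighbors but whose neighborhoods overlap.

Finally, we drop the assumption that the region is known.

**Theorem 3 (Scanning all regions).** *Let $\nu=\inf\{t:W_t^{\rm scan}\ge\gamma\}$, and let $\alpha$ refer to $\mathcal S$.*

1. *For any nonexplosive pre-change process with predictable conditional intensity $\lambda_0$, and any $T>0$,*
$$\mathbb P_\infty(\nu<T)\le\bigl(1+\alpha\mu_1|B|T\bigr)\exp\Bigl(1+\frac{|\mathcal S|}{|B|}-\gamma\Bigr).$$
*Hence the ARL is at least a constant times $e^\gamma$ for large $\gamma$.*
2. *Suppose $\lambda_0\equiv\mu_0$, and the rate changes to $\mu_1$ at time $\tau$ on a convex body $\Omega\subseteq\mathcal S$. If*
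$$m_\Omega:=\log(\mu_1/\mu_0)-1-|B|\langle1/b\rangle>0,$$
*then, uniformly in $\tau$,*
$$\mathbb E_\tau(\nu-\tau)^+\le\frac{\gamma\,(1+o(1))}{\mu_1|\Omega|\,m_\Omega}.$$

Part 1 covers Hawkes processes, and the statistic evaluates $\lambda_0$ only at observed events. For strong increases on large cubes, $m_\Omega=I(r)-1+o(1)$. By Corollary 1, the scan is then asymptotically within $\log2$ nats per event of the best gap score that is told the region.

## VI. Numerical Examples

The table evaluates the preceding formulas for the maximum norm, which is the norm used in [1]. No simulation is involved.

| Quantity | $d=1$ | $d=2$ |
|---|---|---|
| Least loss in nats, strong increase, large cube | $0.307$ | between $1-\log2$ and $1$ |
| Best efficiency, strong decrease, cube | $0.693$ | $0.480$ |
| Best efficiency, strong decrease, large torus | $0.5$ | $0.25$ |
| Hyvärinen efficiency, weak change, torus | $0.768$ | $0.667$ |
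| Hyvärinen efficiency, strong increase, torus | $0.5$ | $0.5$ |

For this norm, (9) becomes
$$\sigma^2=1+2^{d+1}\int_{[0,1]^d\setminus[1/2,1]^d}\frac{y_1\cdots y_d}{2-y_1\cdots y_d}\,dy .$$
It equals $8\log(4/3)-1$ for $d=1$, and $32\,\mathrm{Li}_2(1/4)-16\,\mathrm{Li}_2(1/8)-5\approx1.499$ for $d=2$. For weak changes in the plane, the localized Hyvärinen CUSUM therefore takes about 50% longer than the likelihood CUSUM.

## VII. Conclusion

Although each local gap carries full marginal information, no score of the form (2) recovers the likelihood rate once the region is wider than $\delta$. Shearer's threshold determines the loss for strong increases, and a fractional packing problem determines it for strong decreases.

Several questions remain. (i) At intermediate $r$ we have a variational formula and bounds, but no closed form. The best possible efficiency as $r\to1$ is also open. (ii) The converse results concern Poisson processes, and their Hawkes analogues are not addressed. (iii) The delay guarantee in Theorem 3 requires a strong increase, and we give no efficient algorithm for maximizing (8). Searching only some candidate regions preserves its false-alarm bound.

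## Appendix

Write $e_i=t_i-t_{i-1}$, with $t_0=0$. Under a constant rate, the pairs $(s_i,e_i)$ are i.i.d. By (1), neighboring events have disjoint intervals $(t_i-u_i,t_i)$. The events whose intervals contain a given time therefore form an independent set. Integrating over time gives, for every feasible $c$,
$$\sum_{i\le n}u_i\le\alpha t_n,\qquad\sum_{i\le n}c(s_i)u_i\le t_n.\tag{10}$$

### A. Proof of Lemma 1

Given $(O,\mathbf u)$, define $t_i=u_i+\max_{j\to i}t_j$ recursively along $O$, with an empty maximum equal to zero. These times induce the orientation $O$ and the gaps $\mathbf u$, and they are the only times that do. Unrolling the recursion gives $\max_it_i=h(O,\mathbf u)$.

For fixed $O$, the map is piecewise linear. In a topological order of $O$, each piece is triangular with unit diagonal, so the map preserves volume.

The first $n$ events, labeled in a uniformly random order, have density $r^ne^{-r|\Omega|\max_it_i}/n!$ under $\mathbb P_\infty$. This gives (3). ∎

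### B. Proof of Lemma 2

An acyclic orientation on $n+k$ vertices has a set of $n$ vertices with no edge entering it. It is determined by that set and the two induced orientations. Hence $H_{n+k}^U\le H_n^UH_k^U$, and the limit exists.

For an independent vertex set $A$ of a graph $G$, the acyclic orientations in which every vertex of $A$ is a source correspond to those of $G-A$. If $G$ is nonempty, every acyclic orientation has a source, so inclusion–exclusion gives $\sum_A(-1)^{|A|}a(G-A)=0$. Integrating yields the formal identity
$$Z_U(-\lambda z)\sum_{n\ge0}\lambda^nH_n^U(z)=1 .$$
The first factor is a nonconstant polynomial, and the series has nonnegative coefficients. By Pringsheim's theorem, its radius of convergence is the smallest positive root. This proves part 1.

For part 2, let $\Xi_k(U)$ be the contribution to $\sum_nH_n^\Omega(z)$ from orientations whose sources lie in $U$ and whose paths have at most $k$ vertices. We show by induction that $\Xi_k(U)\le e^{\int_Uy}$, starting from $\Xi_0=1$. After the sources are deleted, each new source is a neighbor of a deleted one. Thus
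$$\Xi_{k+1}(U)\le\sum_{j\ge0}\frac1{j!}\int_{U^j}\prod_iz(s_i)\;\Xi_k\Bigl(\bigcup_iB(s_i)\Bigr)d\mathbf s\le\exp\int_Uz(s)e^{\int_{B(s)}y}\,ds\le e^{\int_Uy}.$$
Take $U=\Omega$ and let $k\to\infty$. ∎

### C. Proof of Lemma 3

Choose sets $K_1,\dots,K_q$ of positive volume that cover $\Omega$, such that each $K_j$ and each $K_j\cup K_{j+1}$ has diameter at most $\delta$. One can use balls of radius $\delta/4$, intersected with $\Omega$ and centered along a walk with steps at most $\delta/2$. The walk may start at any prescribed point.

**Lemma 4 (Regeneration).** *Under a constant rate, the sequence $(s_i,u_i)$ splits into an initial segment and i.i.d. cycles, all independent. Their lengths and gap totals have finite exponential moments of some positive order. Under $\mathbb P_0$, $S_n/n\to m(g)$ almost surely and in mean.*

*Proof.* Divide the events into blocks of length $q+1$. Call a block a *sweep* if its locations lie in $K_1,K_1,K_2,\dots,K_q$, in that order. Start a cycle at the second event of every sweep.

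Sweeps occur independently with positive probability, and the pairs $(s_i,e_i)$ within a sweep remain independent. The resulting strings of pairs are therefore independent, and identically distributed after the initial segment.

The first $q$ events of a cycle have $u_i=e_i$. Every later event has a neighbor among them, so all gaps are determined within the cycle. Cycle lengths have geometric tails, and the argument for (10) bounds the gap total by $\alpha$ times the duration. The same holds for the initial segment, which proves the moment claim.

Finally, extend the i.i.d. sequence to negative indices. The resulting stationary gap $\tilde u_i$ is exponential with rate $b(s_i)$, given $s_i$, and $u_i=\min(\tilde u_i,t_i)$. Dominated convergence gives $\mathbb E_0g(s_i,u_i)\to m(g)$. The renewal-reward theorem finishes the proof. ∎

*Step 1: Delay.* Let $m=m(g)>0$. Lemma 4 gives $W_n/n\to m$, and hence $N_\gamma/\gamma\to1/m$ almost surely. Fatou's lemma gives the lower bound on the mean.

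For the upper bound, $N_\gamma$ is at most the first cycle end at which $S_n\ge\gamma$. That index has mean asymptotic to $\gamma/m$, by Wald's identity and the elementary renewal theorem for random walks with positive drift [19, Ch. 3]. Wald's identity also gives
$$\mathrm{EDD}=\frac{\mathbb E_0N_\gamma}{|\Omega|},\qquad\mathrm{ARL}=\frac{\mathbb E_\infty N_\gamma}{r|\Omega|}.$$
Let $\underline\theta(g)$ and $\overline\theta(g)$ be the lower and upper limits of $\gamma^{-1}\log\mathrm{ARL}$. Then $J(g)=m(g)\overline\theta(g)$.

*Step 2: Restarting.* Call $g$ *tame* if, after enlarging $C$ in (2), we have $g(s,u')\le g(s,u)+C$ whenever $u'\ge u$. Such a score is at most $2C$.

The *fresh sum* after event $k$ uses gaps computed as though observation began at $t_k$. It is independent of the past and distributed as $(S_n)$. A fresh gap differs from the true gap only if its event has no earlier neighbor after $t_k$. Such events form an independent set, and their true gaps are longer. For tame $g$, a true partial sum therefore exceeds the fresh one by at most $\alpha C$.

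*Step 3: If $g$ is tame and $\Lambda(g)<0$, then $\underline\theta(g)\ge1$.* A union bound and Markov's inequality give
$$\mathbb P_\infty(N_\gamma\le n)\le n\,e^{\alpha C-\gamma}\sum_{j\ge1}\mathbb E_\infty e^{S_j}.$$
The series converges, which proves the claim.

*Step 4: If $g$ is tame and $\overline\theta(g)>1$, then $\Lambda(g)\le0$.* Put $\gamma_1=\gamma+2\alpha C$. Consider successive trials of $q+n$ events. A trial succeeds if its first $q$ events visit $K_1,\dots,K_q$ within one time unit, and the fresh sum of the next $n$ events is at least $\gamma_1$.

On success, true and fresh gaps differ by at most one, so (2) forces an alarm. The trials are independent. Thus, for a constant $C_1$,
$$\mathbb P_\infty(S_n\ge\gamma_1)\le\frac{C_1(q+n)}{\mathbb E_\infty N_\gamma}.$$
Choose $\theta>1$ and arbitrarily large $\gamma$ with $\mathbb E_\infty N_\gamma\ge e^{\theta\gamma}$. Let $T_1=\inf\{n:S_n\ge\gamma_1\}$. For each $\varepsilon>0$, summing the last bound gives
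$$\mathbb E_\infty e^{-\varepsilon T_1}\le C_\varepsilon e^{-\theta\gamma}.$$

Restart the fresh sum whenever it reaches $\gamma_1$, and let $R_n$ count the restarts by event $n$. Independence of the stretches gives
$$\mathbb P_\infty(R_n\ge j)\le e^{\varepsilon n}(C_\varepsilon e^{-\theta\gamma})^j.$$
By Step 2, $S_n\le(R_n+1)\gamma_2$, where $\gamma_2=\gamma_1+(\alpha+2)C$. Therefore
$$\mathbb E_\infty e^{S_n}\le e^{\gamma_2+\varepsilon n}\sum_{j\ge0}\bigl(C_\varepsilon e^{\gamma_2-\theta\gamma}\bigr)^j .$$
The series converges for a sufficiently large choice of $\gamma$. Hence $\Lambda(g)\le\varepsilon$ for every $\varepsilon>0$.

*Step 5: General scores.* The score $g^M=g-C(u-M)^+$ is tame and at most $g$, and $m(g^M)\to m(g)$ as $M\to\infty$.

If $\Lambda(g)\le0$, Step 3 applies to $g^M-\varepsilon$. This gives achievability, including with $\liminf$.

Conversely, let $0<\theta<\overline\theta(g)$. Lowering a score only delays its alarm, so $\overline\theta(\theta g^M)>1$. Step 4 gives $\Lambda(\theta g^M)\le0$. Letting $M\to\infty$ and $\theta\uparrow\overline\theta(g)$ bounds $J(g)$ by the stated supremum. ∎

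### D. Proof of Theorem 1

We repeatedly use the following form of Jensen's inequality:
$$\log\mathbb E_{P}e^X\ge\mathbb E_QX-D(Q\|P).\tag{11}$$

*Step 1: Convexity.* Taking $Q=\mathbb P_0$ on the first $n$ events gives $\Lambda(g)\ge m(g)-I(r)$. Hence $\ell\ge0$. The score $g=0$ gives $\ell(1)=0$.

For a score $f$ and $r\ge0$, put
$$\Phi_n(f,r)=\frac1{n!}\iint\sum_{O\in\mathcal A(\mathbf s)}\exp\Bigl(\sum_if(s_i,u_i)-r|\Omega|h(O,\mathbf u)\Bigr)d\mathbf u\,d\mathbf s .$$
By Hölder's inequality, the set
$$\mathcal K=\{(f,r):\limsup_n\Phi_n(f,r)^{1/n}\le1\}$$
is convex. For $r>0$, (3) shows that $(f,r)\in\mathcal K$ exactly when $\Lambda(f-\log r)\le0$. Therefore
$$\ell(r)=r-1-\sup\{m(f):(f,r)\in\mathcal K\}.\tag{12}$$
The supremum is concave in $r$, which proves part 1.

*Step 2: Strict loss.* If $\operatorname{diam}\Omega\le\delta$, then $u_i=e_i$ and $b=|\Omega|$. The score $g_{\rm loc}$ is then the true log-likelihood ratio, so $\ell\equiv0$.

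Otherwise, take two points at a distance in $(\delta,2\delta)$, together with their midpoint. Choose small disjoint neighborhoods $A_1,A_2$ of the two points and $A_0$ of the midpoint. We can arrange that $A_1$ and $A_2$ are separated, that $A_0\cup A_1$ and $A_0\cup A_2$ have diameter at most $\delta$, and that $A_2\subseteq K_1$.

Divide the events into blocks of length $q+4$. Consider blocks whose last $q$ locations lie in $K_1,\dots,K_q$ and whose first four pairs $(s_i,e_i)$ have one of the forms
$$\text{I}:\quad(p,w),\ (p_1,x),\ (p',y),\ (p_2,v),$$
$$\text{II}:\quad(p,w),\ (p',y),\ (p_1,x),\ (p_2,v-x).$$
Here $p,p'\in A_0$, $p_1\in A_1$, $p_2\in A_2$ and $0<x<v$. Pair the blocks of types I and II that have the same parameters and the same last $q$ pairs. This pairing preserves Lebesgue measure. Every other block forms a class by itself.

In both types, the events at $p_1,p',p_2$ have gaps $x,y,v$. The gap at $p$ is also the same. The last $q$ events have $u_i=e_i$, and every later event has a neighbor among them. Thus, when $n$ is a multiple of $q+4$, $S_n$ depends only on the classes of the blocks.

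However, type I lasts longer than type II by $x$. At rate $\lambda$, the conditional probability of type I given the class is
$$\pi_\lambda=\frac1{1+e^{\lambda|\Omega|x}} .$$
Let $Q$ draw independent blocks, using the rate-one law for the class and the rate-$r$ law for the type within the class. Then $\mathbb E_QS_n=\mathbb E_0S_n$. By the chain rule, the divergence of $Q$ from $\mathbb P_\infty$ per block is $(q+4)I(r)-d(r)$, where
$$d(r)=\mathbb E_0\bigl[D(\mathrm{Ber}(\pi_1)\|\mathrm{Ber}(\pi_r));\ \text{the block has type I or II}\bigr].$$
Now (11) gives $\ell(r)\ge d(r)/(q+4)$. Pinsker's inequality and the mean value theorem bound $d(r)$ below by a positive multiple of $(r-1)^2$ on $(0,2]$. Convexity gives $\ell(r)\ge(r-1)\ell(2)$ for $r\ge2$. This proves part 2.

*Step 3: Achievability for increases.* Let $z$ be admissible, and put $f=\log(zb)-bu$. Integrating out the gaps gives $\Phi_n(f,0)=H_n^\Omega(z)$, so $(f,0)\in\mathcal K$. Also $(0,1)\in\mathcal K$. Hence $((1-r)f,r)\in\mathcal K$, which says that $\Lambda(g_z)\le0$.

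Since $m(f)=\langle\log(zb)\rangle-1$, (12) gives $\ell(r)\le(1-r)L$. In particular, $L\ge0$.

By Lemma 2, the activity $z(s)=b(s)^{-1}\exp(-\int_{B(s)}1/b)$ is admissible. The neighbor relation is symmetric, so
$$L\le\frac1{|\Omega|}\iint_{s\sim s'}\frac{ds\,ds'}{b(s')}=1 .$$

*Step 4: Converse for increases.* Suppose $\Lambda(g)\le0$, and define the activity
$$z_g(s)=\frac{r\,e^{m_s(g)+1}}{b(s)} .$$
We claim that, for separated sets $U_1,\dots,U_k$ of positive volume,
$$\sum_{j=1}^kp_{U_j}(z_g)\le r\beta.\tag{13}$$

Apply (3) to $kn$ events, and keep only configurations with $n$ locations in each $U_j$. The number of orientations factors over the sets, and every orientation has height at most $\max_j\sum_{s_i\in U_j}u_i$.

For fixed locations, apply Jensen's inequality with independent exponential gaps of rates $b(s_i)$. Each has differential entropy $1-\log b(s_i)$. By the law of large numbers, the expected height bound is at most $(n+o(n))/\min b$, uniformly in the locations. Thus
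$$\mathbb E_\infty e^{S_{kn}}\ge e^{-r\beta n-o(n)}\prod_{j=1}^kH_n^{U_j}(z_g),$$
which proves (13).

The activity $e^{-p_\Omega(z_g)}z_g$ is admissible. Using (4) and the case $k=1$ of (13), we obtain
$$r\beta\ge p_\Omega(z_g)\ge L+\langle\log(z_gb)\rangle=L+\log r+m(g)+1 .$$
Hence $I(r)-m(g)\ge L-(\beta-1)r$, completing part 3.

*Step 5: Achievability for decreases.* By (10), the partial sum of $g_c$ is at most $-n\log r+(r-1)|\Omega|t_n$. This is the true log-likelihood ratio, so $\Lambda(g_c)\le0$. The drift is
$$m(g_c)=-\log r+(r-1)\int_\Omega c/b .$$
Optimizing over $c$ gives $\ell(r)\le(1-\kappa)(r-1)$.

*Step 6: Converse for decreases.* Partition $\Omega$ into finitely many cells $V_j$ of positive volume and diameter at most $\eta\le\delta$. Put $\omega_j=\int_{V_j}1/b$, and let $F$ range over the separated families of cells. Linear programming duality gives
$$\kappa_\eta:=\max\Bigl\{\sum_jc_j\omega_j:c\ge0,\ \sum_{j\in F}c_j\le1\ \forall F\Bigr\}=\min\Bigl\{\sum_Fy_F:y\ge0,\ \sum_{F\ni j}y_F\ge\omega_j\ \forall j\Bigr\}.$$
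Fix a minimizer $y$. Draw $n$ independent bricks, with $s_i$ uniform and $u_i$ exponential of rate $b(s_i)$. Assign a brick in $V_j$ to a family $F\ni j$ with probability proportional to $y_F$. Let $M$ be the number of possible groups $(F,j)$, and let $n_{F,j}$ be their sizes.

Stack the families in a fixed order, allowing any order within each group. Bricks in one group are mutual neighbors, so this produces
$$\prod_{F,j}n_{F,j}!\ge n!\,M^{-n}$$
distinct orientations. A directed path meets at most one group of each family. All these orientations therefore have height at most
$$\bar h=\sum_F\max_{j\in F}\sum_{i\in(F,j)}u_i .$$
Each inner sum has mean at most $ny_F/|\Omega|$. The law of large numbers gives $|\Omega|\,\mathbb E\bar h\le n\kappa_\eta+o(n)$.

Keep only these orientations in (3), and apply Jensen's inequality to the random bricks and assignments. This yields
$$\Lambda(g)\ge\log r+m(g)+1+\log|\Omega|-\langle\log b\rangle-\log M-r\kappa_\eta .$$
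Hence $\limsup_{r\to\infty}J^*(r)/r\le\kappa_\eta$.

It remains to let $\eta\to0$. Regard the maximizers as step functions $c_\eta:\Omega\to[0,1]$. Along a subsequence they converge weak-* to a function $c$, and $\kappa_\eta\to\int c/b$.

Let $s_1,\dots,s_k$ be independent interior Lebesgue points of $c$. Their mutual distances strictly exceed $\delta$. For small balls around these points and small $\eta$, any choice of one point from each ball lies in a separated family of cells. The averages of $c_\eta$ over the balls therefore sum to at most one. Passing to the limit and then shrinking the balls gives $\sum_ic(s_i)\le1$.

Set $c=0$ outside its interior Lebesgue points. It is then feasible, so $\int c/b\le\kappa$. Together with Step 5 and $I(r)\sim r$, this proves part 4. ∎

### E. Proof of Corollary 1

*The joint limit.* The constant $z_c$ is admissible on every cube, and it is positive by Lemma 2. Also $\langle\log b\rangle\to\log|B|$. Theorem 1 therefore gives $\limsup\ell(r)\le L_\infty$.

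For the converse, let $\Lambda(g)\le0$ and put $f=\log z_g$. Fix $R'>0$, and set $Q=[0,R']^d$ and $V=[0,R-R']^d$. Constants below may depend on $R'$, but not on $g$, $r$ or large $R$. Note that $\beta=O(R^d)$.

Choose a lattice whose translates of $Q$ are separated. Apply (13) to the translates contained in $\Omega$, and integrate over shifts of the lattice. This gives
$$\frac1{|V|}\int_Vp_{v+Q}(z_g)\,dv\le Cr .$$
For $s\in Q$, let $\bar f(s)=|V|^{-1}\int_Vf(s+v)\,dv$. Hölder's inequality for $H_n^Q$, followed by bounded convergence, gives $p_Q(e^{\bar f})\le Cr$. Since $p_Q(1)=-\log z_{R'}$,
$$\inf_Q\bar f\le\log z_{R'}+Cr.\tag{14}$$

Next, tile $\Omega$ by congruent cubes $K$ with diameter between $\delta/2$ and $\delta$. All points of a tile are neighbors, so $p_K(z_g)=\log\int_Ke^f$. Jensen's inequality gives
$$\int_Kf^+\le|K|\log\bigl(1+e^{p_K(z_g)}/|K|\bigr)\le C\bigl(1+p_K(z_g)^+\bigr).$$
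The tiles split into boundedly many separated families. Applying (13) to the tiles with $p_K(z_g)>0$ in each family gives $\sum_Kp_K(z_g)^+\le CrR^d$.

Let $D$ consist of the points of $\Omega$ with some coordinate within $R'$ of $0$ or $R$. It meets $O(R^{d-1})$ tiles, so
$$\int_Df^+\le C(R^{d-1}+rR^d).$$
For every $s\in Q$, we have $\int_\Omega f\le|V|\bar f(s)+\int_Df^+$. Combining this with (14) gives
$$\langle f\rangle\le\log z_{R'}+C(r+1/R).$$
Finally, $I(r)-m(g)=r-\langle f\rangle-\langle\log b\rangle$. Thus $\liminf\ell(r)\ge-\log(z_{R'}|B|)$. Let $R'\to\infty$.

*Bounds on $L_\infty$.* Lemma 2 with $y=1/|B|$ gives $z_c|B|\ge1/e$, so $L_\infty\le1$.

For the other bound, add vertices in increasing order of their first coordinate. A vertex with $k$ earlier neighbors extends each acyclic orientation in at least $k+1$ ways, by insertion into a topological order. Hence $a(\mathbf s)\ge\prod_i(1+k_i)$.

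Let $b_-(s)$ be the volume of the part of $B(s)$ with smaller first coordinate. For uniform locations, $k_i$ given $s_i$ is binomial with parameters $n-1$ and $p=b_-(s_i)/|\Omega|$. Since $\mathbb E[(1+k_i)^{-1}\mid s_i]\le1/(np)$, Jensen's inequality gives
$$\mathbb E[\log(1+k_i)\mid s_i]\ge\log(np).$$
Another application of Jensen's inequality, together with Stirling's formula, yields
$$-\log z_R\ge1+\langle\log b_-\rangle\longrightarrow1+\log(|B|/2).$$
The boundary contributes nothing in the limit, because $b_-(s)$ is at least a constant times the minimum of $\delta$ and the first coordinate of $s$. Therefore $L_\infty\ge1-\log2$.

For $d=1$, [17, Theorem 4] states, after scaling, that $z_c=1/(e\delta)$. Since $|B|=2\delta$, equality holds.

*The constant $\kappa$ on a cube.* For the maximum norm, $b$ is the product over coordinates of
$$b_1(x)=\min(x,\delta)+\min(R-x,\delta).$$
The indicator of $[0,\delta]^d$ is feasible, so $\kappa\ge(\log2)^d$.

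The function $1/b_1$ is convex. Its integral over an interval of length $\delta$ is therefore largest at an end of $[0,R]$, where it equals $\log2$. Put $F(x)=\int_0^x1/b_1$, fix $\lambda>\log2$, and let $\xi$ be uniform on $[0,\lambda)$. The random set $F^{-1}(\xi+\lambda\mathbb Z)$ has spacings greater than $\delta$ and intensity $1/(\lambda b_1)$.

The Cartesian product of $d$ i.i.d. copies is an independent set with intensity $1/(\lambda^db)$. Averaging the feasibility constraint over it gives $\int c/b\le\lambda^d$. Let $\lambda\downarrow\log2$.

*The constant $\kappa$ on a torus.* The function $c=1/\alpha$ is feasible. Conversely, averaging over translates of a largest independent set gives $\alpha\langle c\rangle\le1$ for every feasible $c$. Hence $\kappa=|\Omega|/(\alpha|B|)$. Independent sets are the centers of disjoint translates of $B/2$, so $\alpha|B|/(2^d|\Omega|)\to\varphi$. ∎

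### F. Proof of Theorem 2

Multiplying a score by a positive constant does not change $J$.

*Step 1: Strong increases.* Use the tame score $g=2/(1+r)-bu$, for which $m(g)\to1$. Since $0\le h\le\sum_iu_i$, (3) gives, for $\theta>0$,
$$\log\frac{re^{2\theta/(1+r)}}{\theta b+r|\Omega|}\le\Lambda(\theta g)-p_\Omega(1)\le\log\frac{re^{2\theta/(1+r)}}{\theta b}.$$
Set $\theta=k\log(1/r)$. Both bounds tend to $-\infty$ if $0<k<1/2$, and to $+\infty$ if $k>1/2$. Steps 3 and 4 of Appendix C give $\overline\theta(g)\sim\frac12\log(1/r)$. Since $I(r)\sim\log(1/r)$, part 1 follows.

*Step 2: Weak changes.* Put $v_i=rbu_i$ and $\varepsilon=|1-r|/(1+r)$. The null law of $(v_i)$ does not depend on $r$. The score $\Delta$ is a positive multiple of
$$g=\operatorname{sgn}(1-r)(1-v)-\varepsilon,\qquad\text{with } m(g)=r\varepsilon .$$
Let $\Gamma$ be the length of a cycle, and let $Y$ be its sum of $1-v_i$. Under the null, $\mathbb EY=0$. Define $\sigma^2=\mathbb EY^2/\mathbb E\Gamma$; Step 3 identifies it with (9).

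The cycle sum of $g$ is $X=\pm Y-\varepsilon\Gamma$. For fixed $k>0$ and $\theta=k\varepsilon$, the exponential moments in Lemma 4 justify the expansion
$$\mathbb E_\infty e^{\theta X}=1+\varepsilon^2\,\mathbb E\Gamma\,\bigl(k^2\sigma^2/2-k\bigr)+O(\varepsilon^3).$$

Suppose $k<2/\sigma^2$, so that $\mathbb Ee^{\theta X}<1$ for small $\varepsilon$. Consider intervals starting in cycle $j$ and ending in cycle $j'$, counting the initial segment as a cycle. Bound the contributions of the end cycles by their sums of absolute scores, whose exponential moments of order $\theta$ are finite. The probability that one of these intervals has sum at least $\gamma$ is at most
$$Ce^{-\theta\gamma}\bigl(\mathbb Ee^{\theta X}\bigr)^{j'-j}.$$
Summing over $j\le j'\le n$ gives $O(ne^{-\theta\gamma})$. Hence $\underline\theta(g)\ge\theta$.

Suppose instead that $k>2/\sigma^2$. Since $\mathbb EX<0$, there is $\theta_0\in(0,\theta)$ with $\mathbb Ee^{\theta_0X}=1$. Put $a_0=\mathbb E[Xe^{\theta_0X}]>0$. By Cramér's theorem, the sum of $\lceil\gamma/a_0\rceil$ cycles is at least $\gamma$ with probability $e^{-\theta_0\gamma+o(\gamma)}$. Independent trials give $\overline\theta(g)\le\theta_0$.

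Thus $J(\Delta)\sim2\varepsilon^2/\sigma^2$, while $I(r)\sim2\varepsilon^2$.

*Step 3: The variance.* The ratio $\mathbb EY^2/\mathbb E\Gamma$ is the asymptotic variance per event of the regenerative sequence [20, Ch. VI]. Rescale so that the rate and $|\Omega|$ both equal one, and use the stationary sequence. Then
$$\sigma^2=1+2b^2\sum_{k\ge1}\operatorname{Cov}(u_0,u_k).$$
Let $A(s')$ be the time since the last event in $B(s')$, measured just after event $0$. The gap $u_k$ is a function of $(s_i,e_i)_{1\le i\le k}$, plus
$$A(s_k)\,\mathbf 1\{s_1,\dots,s_{k-1}\notin B(s_k)\}.$$
Consequently,
$$\operatorname{Cov}(u_0,u_k)=(1-b)^{k-1}\operatorname{Cov}\Bigl(u_0,\int_\Omega A\Bigr),\qquad\sigma^2=1+2b\operatorname{Cov}\Bigl(u_0,\int_\Omega A\Bigr).$$

By translation invariance we may fix $s_0$. If $s'\sim s_0$, then $A(s')=0$. Otherwise, put $\rho=|B(s_0)\cap B(s')|/b$. Poisson void probabilities give the Marshall–Olkin law [21]
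$$\mathbb P\bigl(u_0>x,\ A(s')>y\bigr)=e^{-b\max(x,y)-b(1-\rho)\min(x,y)} .$$
Integrating gives $\operatorname{Cov}(u_0,A(s'))=b^{-2}\rho/(2-\rho)$. The ratio $\rho/(2-\rho)$ is the integrand in (9), which completes the proof. ∎

### G. Proof of Theorem 3

*False alarms.* Fix $\tau$. For a finite set $A$ of events after $\tau$, let $T_\tau(A)$ be the sum of the terms in (8), with gaps computed within $A$.

For any deterministic $F\ge0$, applying the compensation formula successively to the latest event gives
$$\mathbb E_\infty\sum_{\tau<t_{i_1}<\dots<t_{i_n}}\frac{F(x_{i_1},\dots,x_{i_n})}{\prod_j\lambda_0(x_{i_j})}\le\int_{\tau<t_1<\dots<t_n}F(x_1,\dots,x_n)\,d\mathbf x .$$
Take $z=1/(e|B|)$ and
$$F=\prod_jz\,\mu_1|B|\,e^{-\mu_1|B|u_j},$$
with gaps computed from the $n$ arguments, starting at $\tau$. The summand on the left is $e^{T_\tau(A)}$. By Lemma 1, the right side is $H_n^{\mathcal S}(z)$. Lemma 2 with $y=1/|B|$ now gives
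$$\mathbb E_\infty\sum_Ae^{T_\tau(A)}\le e^{|\mathcal S|/|B|}.\tag{15}$$

Use a grid of starting times with spacing $1/(\alpha\mu_1|B|)$. Rounding $\tau$ down to this grid, with $A$ fixed, lengthens at most $\alpha$ gaps. It therefore lowers $T_\tau(A)$ by at most one.

Every candidate in (8) selects some finite set $A$. If $\nu<T$, the sum in (15) is thus at least $e^{\gamma-1}$ at some grid point in $[0,T]$. There are at most $1+\alpha\mu_1|B|T$ such points. Markov's inequality proves part 1.

*Delay.* Evaluate (8) at the true $\tau$ and $\Omega$. The result is a fresh partial sum of a score with drift $m_\Omega$, and its law does not depend on $\tau$. Step 1 of Appendix C bounds its mean passage time over $\gamma$ by $(1+o(1))\gamma/(\mu_1|\Omega|m_\Omega)$. This proves part 2. ∎
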